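# A Short Proof of Convergence for Hybrid Stochastic Gradient Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhou, Yuan and Feng (NeurIPS 2018) states that hybrid stochastic gradient hard thresholding (HSG-HT) converges linearly to a sparse or low-rank target, up to a statistical error. We give a short, self-contained proof that treats vectors and matrices together. It consists of a counting argument, a one-step inequality and an induction. We keep the original step size, mini-batch schedule, rate and last-iterate guarantee, under a weaker condition on the sparsity level. The printed coefficient of the statistical error is incorrect, as we show by example. We prove the theorem with that coefficient multiplied by the square root of the restricted condition number, and show that no smaller function of the condition number suffices. A few more lines give their objective value theorem in full and extend it to rank constraints.

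## 1 Introduction

This paper concerns the finite-sum problem

$$\min_x f(x):=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t.}\quad \mathsf{size}(x)\le k, \tag{1}$$

where $\mathsf{size}(x)$ is the number of nonzero entries of a vector or the rank of a matrix. The HSG-HT method of Zhou, Yuan and Feng [1] takes gradient steps on geometrically growing mini-batches and applies hard thresholding $\Phi_k$ after each step. Their Theorem 1 bounds the distance from the last iterate to a target $x^*$ of size $k^*<k$, for any restricted condition number $\kappa$. We look for the most direct proof of this result. Table 1 compares the available arguments.

Table 1: Analyses of HSG-HT.

| | Constraint | Guarantee | Ingredients |
|---|---|---|---|
| [1, Thm. 1] | sparsity; rank separately | distance, last iterate | cited expansion bound, unions of three supports, restricted co-coercivity |
| [6, Thm. 4.2] | sparsity | objective, best iterate | relative concavity from [5], three-point lemma, weighted telescoping |
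| This paper | both at once | distance and objective, last iterate | one count, one-step inequality, induction |

**Proofs by support sets.** Jain *et al.* [2] analyze hard thresholding by following the gradient on the supports of consecutive iterates and of the target. Li *et al.* [3] and Shen and Li [4] bound how much $\Phi_k$ can increase the distance to $x^*$. The proof in [1] combines the bound of [3] with a second-moment estimate for the gradient restricted to a union of supports. It then repeats the argument for matrices, using projections.

**Proofs by relative concavity.** The simplest earlier approach that we know is due to Liu and Barber [5]. They prove the sharp inequality

$$2\langle z-\Phi_k(z),\,x^*-\Phi_k(z)\rangle\le\sqrt{k^*/k}\;\|x^*-\Phi_k(z)\|^2 \tag{2}$$

for vectors, and transfer it to matrices in a second step. De Vazelhes, Yuan and Gu [6] rewrite (2) as a three-point lemma and apply it to sparse HSG-HT. Their weighted telescoping sum controls the best objective value along the run, so it does not give the last-iterate theorem of [1]. For an online method with exact gradients, Yang and Sun [7] reach the last iterate by adding descent lemmas for the sparse and low-rank cases.

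**Overview of our approach.** We keep the one-step inequality of [5, 6] and shorten what comes before and after it.

Before it, we need (2). Multiply the part of $z$ discarded by $\Phi_k$ by $\sqrt{k/k^*}$. A two-line count shows that the $k^*$ largest components of the result still have norm at most $\|\Phi_k(z)\|$. By the best-approximation property of thresholding, this is (2). The count never refers to the support of $x^*$, so it is the same for vectors and matrices.

After it, we bound the new objective value from below by the optimal value of (1), instead of summing over iterations. What remains is a contraction for the distance itself. It needs no telescoping, choice of iterate or descent lemma.

Inequality (2) belongs to Liu and Barber. As we recall it, their transfer to matrices also completes a square and uses best low-rank approximation, so we do not claim that device. Our observation is that, together with the count, it makes a separate proof for vectors unnecessary. The way we absorb the gradient noise is standard in stochastic approximation [9].

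**Highlight of results and contribution.**

*On the proof.* Every step is proved below. The only outside fact used is the existence of the singular value decomposition (SVD).

*On the hypotheses.* The condition $k\ge(1+712\kappa^2)k^*$ is relaxed to $k\ge49\kappa^2k^*$, and only $f$ needs to be smooth, rather than each $f_i$.

*On statistical accuracy.* Theorem 1 of [1] is false as printed, even when $x^*$ is the best point of size $k^*$. We prove it with the smallest possible correction, a factor $\sqrt\kappa$ in the statistical error. When $x^*$ solves (1), or when $\kappa=1$, we obtain the printed inequality unchanged.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Every $z$ has an orthonormal expansion $z=\sum_i\sigma_ia_i$ with *weights* $\sigma_1\ge\sigma_2\ge\dots\ge0$, padded with zeros when needed. For a vector, the $a_i$ are signed coordinate vectors. For a matrix, $a_i=u_iv_i^\top$ comes from an SVD. In both cases $\Phi_m(z)=\sum_{i\le m}\sigma_ia_i$, with ties broken by any fixed rule. A point is *feasible* if its size is at most $k$.

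Fix $1\le k^*<k$ and any $x^*$ of size at most $k^*$. Put

$$\delta=\sqrt{k^*/k},\qquad \Gamma=f(x^*)-\inf_{\mathsf{size}(x)\le k}f(x),\qquad G=\|\nabla_{\widetilde{\mathcal I}}f(x^*)\|.$$

As in [1], $\nabla_{\widetilde{\mathcal I}}f$ is the gradient restricted to $\widetilde{\mathcal I}=\mathsf{supp}(\Phi_{2k}(\nabla f(x^*)))\cup\mathsf{supp}(x^*)$, where the support of a matrix is its column space. Projecting $\nabla_{\widetilde{\mathcal I}}f(x^*)$ onto the first of these supports shows that $G\ge\|\Phi_{2k}(\nabla f(x^*))\|$. We use nothing else about $G$.

The $f_i$ are differentiable, and the following assumptions hold throughout, with $s=2k+k^*$ and $\kappa=\ell/\rho\ge1$.

**Assumption 1** (Restricted strong convexity). *There is $\rho>0$ such that, whenever $\mathsf{size}(y-x)\le s$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\rho2\|y-x\|^2.$$

**Assumption 2** (Restricted smoothness). *There is $\ell$ such that, whenever $\mathsf{size}(y-x)\le s$,*
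$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\ell2\|y-x\|^2.$$

**Assumption 3** (Bounded variance). *There is $B>0$ such that $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le B$ for all feasible $x$.*

This is the meaning of $B$ in the proofs of [1] and in [6]. The displayed Assumption 3 of [1] omits the square, which is needed (see Appendix C). If $B$ bounds the unsquared norms, our results apply with $B^2$ in its place.

## 3 Hybrid Stochastic Gradient Hard Thresholding

We recall the algorithm, and then state the guarantees for the estimation error and the objective value.

### 3.1 The HSG-HT Algorithm

> **Algorithm 1** (HSG-HT [1]).
> **Input:** a feasible $x^0$, a step size $\eta>0$, and parameters $\tau>0$, $\omega\in(0,1)$.
> **For** $t=0,\dots,T-1$:
> 1. Draw a uniformly random subset $\mathcal S_t\subseteq\{1,\dots,n\}$ of size $s_t=\min\{n,\lceil\tau/\omega^t\rceil\}$.
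> 2. Set $g^t=\frac1{s_t}\sum_{i\in\mathcal S_t}\nabla f_i(x^t)$ and $x^{t+1}=\Phi_k(x^t-\eta g^t)$.
>
> **Output:** $x^T$.

Feasibility of $x^0$ is implicit in [1], where the restricted conditions are applied to $x^0-x^*$. Everything below also holds if $\lceil\tau/\omega^t\rceil$ indices are drawn with replacement.

### 3.2 Statistical Estimation Analysis

Let

$$\alpha=1+\frac{2\sqrt{k^*}}{\sqrt{k-k^*}},\qquad\beta=\alpha\Big(1-\frac1{12\kappa}\Big),\qquad C_0=\frac{\sqrt\alpha}{\ell\sqrt{12(1-\beta)}}.$$

Theorem 1 of [1] takes $k\ge(1+712\kappa^2)k^*$, $\eta=\frac1{6\ell}$, $\omega=1-\frac1{480\kappa}$ and $\tau\ge\frac{40\alpha B}{3\rho\ell\|x^0-x^*\|^2}$. It asserts that

$$\mathbb E\|x^T-x^*\|\le\omega^{T/2}\|x^0-x^*\|+C\,G \tag{3}$$

with $C=C_0$. Those hypotheses imply the ones below.

**Theorem 1.** *Let $k\ge49\kappa^2k^*$, $\eta=\frac1{6\ell}$, $\omega=1-\frac1{480\kappa}$, $x^0\ne x^*$ and $\tau\ge\frac{40B}{3\rho\ell\|x^0-x^*\|^2}$. Under either constraint, for every $T\ge0$,*

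$$\mathbb E\|x^T-x^*\|^2\le\omega^T\|x^0-x^*\|^2+\frac{2\Gamma}{\rho(1-6\kappa\delta)},\qquad\text{and}\qquad\Gamma\le\frac{G^2}{2\rho}. \tag{4}$$

*In particular, if $k\ge(1+712\kappa^2)k^*$, then (3) holds with $C=\min\{\sqrt\kappa\,C_0,\ 1.14/\rho\}$.*

The proof is in Appendix B.1. If $x^*$ solves (1), then $\Gamma=0$ and (3) holds even with $C=0$. For general $x^*$, Section 4 shows that the factor $\sqrt\kappa$ is necessary. The cost of the method follows at once (Appendix B.2).

**Corollary 1.** *In Theorem 1, take the smallest allowed $\tau$, and let $0<\epsilon<\|x^0-x^*\|^2$. The first term of the bound (4) is at most $\epsilon$ after $T\le\lceil480\kappa\log(\|x^0-x^*\|^2/\epsilon)\rceil$ thresholding steps, which use at most $T+\frac{6400B}{\rho\ell}\cdot\frac\kappa\epsilon$ component gradients.*

With $B/(\rho\ell)$ and $\|x^0-x^*\|$ treated as constants, as in [1], these are the bounds $\mathcal O(\kappa\log\frac1\epsilon)$ and $\mathcal O(\kappa/\epsilon)$ stated there.

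### 3.3 Convergence Analysis

The same one-step inequality controls the objective value.

**Theorem 2.** *Let $k\ge64\kappa^2k^*$, $\eta=\frac1{2\ell}$, $\omega=1-\frac1{16\kappa}$, $f(x^0)>f(x^*)$ and $\tau\ge\frac{32B}{\rho[f(x^0)-f(x^*)]}$. Under either constraint, for every $T\ge0$,*

$$\mathbb E[f(x^T)-f(x^*)]\le\omega^T[f(x^0)-f(x^*)].$$

The proof is in Appendix B.3. This contains Theorem 2 of [1], which covers only sparsity constraints and has $148\kappa^2$ in place of $32$.

## 4 Sharpness of the Statistical Error

The following example, given in Appendix C, limits the coefficient in (3).

**Proposition 1.** *For all $\ell\ge\rho>0$ and $k>k^*\ge1$, and for either constraint, there is a quadratic instance of Assumptions 1–3 in which $x^*$ minimizes $f$ among points of size at most $k^*$, and HSG-HT with $\eta=\frac1{6\ell}$ satisfies $\|x^T-x^*\|\to G/\rho>0$ for every choice of mini-batches.*

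So (3) requires $C\ge1/\rho$, and our coefficient is within 14% of this limit. By (9) below, $C_0<\sqrt{10/\kappa}\,/\rho$. The printed bound therefore fails for every $\kappa\ge10$ and every admissible $k$. Also by (9), $\sqrt\kappa\,C_0\to1/\rho$ as $k/k^*\to\infty$, so no smaller function of $\kappa$ can replace $\sqrt\kappa$.

The discrepancy comes from a sign. In the proof of Lemma 4 of [1], the term $-\langle\nabla_{\mathcal I}f(x^*),x^t-x^*\rangle$ acquires a plus sign when the components are averaged. The cancellation in their Eqn. (7) depends on that change.

## 5 Conclusions

The estimation and objective guarantees for HSG-HT, under sparsity or rank constraints, follow from one count and one inequality per iteration. The rates and complexities claimed for HSG-HT in [1] hold, and the correct order of the statistical error is $G/\rho$. We make no claim about the heavy-ball variant in [1].

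## References

[1] P. Zhou, X.-T. Yuan and J. Feng. Efficient stochastic gradient hard thresholding. *NeurIPS*, 2018.

[2] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

[3] X. Li, R. Arora, H. Liu, J. Haupt and T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711.

[4] J. Shen and P. Li. A tight bound of hard thresholding. *JMLR* 18, 2018.

[5] H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020. arXiv:1804.08841.

[6] W. de Vazelhes, X.-T. Yuan and B. Gu. Optimization over sparse support-preserving sets: two-step projection with global optimality guarantees. *ICML*, 2025. arXiv:2506.08558.

[7] S. Yang and Q. Sun. Online generalized sparse regression: how does overparametrization help? arXiv:2608.17466, 2026.

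[8] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.

[9] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming* 133, 2012.

[10] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research* 46, 1993.

## A Auxiliary Lemmas

We use three facts, each proved in a few lines in Appendix D. The first is the Eckart–Young theorem [8], the second is inequality (2), and the third bounds the variance of a sample mean.

**Lemma 1.** *If $\mathsf{size}(y)\le m$, then $2\langle z,y\rangle-\|y\|^2\le\|\Phi_m(z)\|^2$ for every $z$. Equivalently, $\|z-\Phi_m(z)\|\le\|z-y\|$.*

**Lemma 2.** *If $p=\Phi_k(z)$, then $2\langle z-p,x^*-p\rangle\le\delta\|p-x^*\|^2$.*

**Lemma 3.** *The noise $\xi^t=g^t-\nabla f(x^t)$ satisfies $\mathbb E[\xi^t\mid x^t]=0$ and $\mathbb E\|\xi^t\|^2\le B\omega^t/\tau$.*

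## B Proofs for Section 3

Write $r_t=\|x^t-x^*\|$, $d_t=\|x^{t+1}-x^t\|$, $R_t=\mathbb Er_t^2$ and $F_t=\mathbb Ef(x^t)-f(x^*)$. The iterates and $x^*$ are feasible, so Assumptions 1 and 2 apply to any two of them.

### B.1 Proof of Theorem 1

*The gap.* For feasible $x$, Assumption 1 and Lemma 1 with $m=2k$ give

$$f(x^*)-f(x)\le\frac\rho2\Big(2\Big\langle-\frac{\nabla f(x^*)}\rho,\,x-x^*\Big\rangle-\|x-x^*\|^2\Big)\le\frac{G^2}{2\rho}.$$

Hence $\Gamma\le G^2/(2\rho)$.

*One step.* Apply Lemma 2 to $z=x^t-\eta g^t$. Since $2\langle x^t-x^{t+1},x^*-x^{t+1}\rangle=d_t^2+r_{t+1}^2-r_t^2$, it reads

$$2\eta\langle g^t,x^{t+1}-x^*\rangle\le r_t^2-(1-\delta)r_{t+1}^2-d_t^2. \tag{5}$$

Smoothness from $x^t$ to $x^{t+1}$ and strong convexity from $x^t$ to $x^*$ give

$$f(x^{t+1})-f(x^*)\le\langle g^t-\xi^t,x^{t+1}-x^*\rangle+\tfrac\ell2d_t^2-\tfrac\rho2r_t^2. \tag{6}$$

By Lemma 3, $\mathbb E\langle\xi^t,x^t-x^*\rangle=0$, so $-\mathbb E\langle\xi^t,x^{t+1}-x^*\rangle\le\mathbb E[\|\xi^t\|d_t]$. Combining this with (5) and (6), for any $\eta>0$,

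$$2\eta F_{t+1}\le(1-\eta\rho)R_t-(1-\delta)R_{t+1}+N_t,\qquad N_t:=\mathbb E\big[2\eta\|\xi^t\|d_t-(1-\eta\ell)d_t^2\big]. \tag{7}$$

*Induction.* Let $\eta=\frac1{6\ell}$. Maximizing over $d_t$ and using Lemma 3 gives $N_t\le\frac65\eta^2B\omega^t/\tau\le\frac{\omega^tR_0}{400\kappa}$. Since $x^{t+1}$ is feasible, $F_{t+1}\ge-\Gamma$. So (7) yields

$$(1-\delta)R_{t+1}\le\Big(1-\frac1{6\kappa}\Big)R_t+\frac{\omega^tR_0}{400\kappa}+2\eta\Gamma. \tag{8}$$

We have $\delta\le\frac1{7\kappa}$. The number $M=\frac{2\Gamma}{\rho(1-6\kappa\delta)}\ge0$ satisfies $(1-\frac1{6\kappa})M+2\eta\Gamma=(1-\delta)M$. Suppose $R_t\le\omega^tR_0+M$, which is true for $t=0$. Then

$$(1-\delta)R_{t+1}\le\Big(1-\frac1{6\kappa}+\frac1{400\kappa}\Big)\omega^tR_0+(1-\delta)M\le(1-\delta)(\omega^{t+1}R_0+M),$$

because $(1-\delta)\omega\ge1-\frac1{7\kappa}-\frac1{480\kappa}$ and $\frac17+\frac1{480}+\frac1{400}<\frac16$. This proves (4).

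*Comparison of constants.* Taking square roots in (4) gives (3) with $C=\rho^{-1}(1-6\kappa\delta)^{-1/2}$. If $k\ge(1+712\kappa^2)k^*$, then $2\delta\le\alpha-1\le\frac2{\sqrt{712}\,\kappa}$. Thus $6\kappa\delta<0.225$ and $C<1.14/\rho$. The definition of $C_0$ rearranges to

$$\kappa C_0^2=\frac1{\rho^2(1-q)},\qquad\text{where}\quad 6\kappa\delta\le q:=\frac{12\kappa(\alpha-1)}\alpha\le\frac{24}{\sqrt{712}}<0.9. \tag{9}$$

Hence also $C\le\sqrt\kappa\,C_0$. $\square$

### B.2 Proof of Corollary 1

Take the least $T$ with $\omega^TR_0\le\epsilon$. The bound on $T$ follows from $\omega\le e^{-1/(480\kappa)}$. By minimality, $\omega^{-(T-1)}<R_0/\epsilon$, so

$$\sum_{t<T}s_t\le T+\frac{\tau\,\omega^{-(T-1)}}{1-\omega}\le T+\frac{480\kappa\tau R_0}\epsilon=T+\frac{6400B}{\rho\ell}\cdot\frac\kappa\epsilon.\qquad\square$$

### B.3 Proof of Theorem 2

Following a classical pattern [10], we compare both the objective gap and its decrease with the step length.

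Let $b=\frac1{3\kappa}$. From $r_t\le r_{t+1}+d_t$ and Cauchy–Schwarz, $r_t^2\le\frac{r_{t+1}^2}{1-b}+\frac{d_t^2}b$. Since $\delta\le\frac1{8\kappa}$, we have $1-\eta\rho=1-\frac1{2\kappa}\le(1-\delta)(1-b)$. So (7) gives

$$2\eta F_{t+1}\le3\kappa\,\mathbb Ed_t^2+N_t. \tag{10}$$

By Lemma 1, $x^{t+1}$ is at least as close to $x^t-\eta g^t$ as $x^t$ is. That is, $2\eta\langle g^t,x^{t+1}-x^t\rangle\le-d_t^2$. With smoothness, this gives

$$2\eta F_{t+1}\le2\eta F_t+N_t. \tag{11}$$

Average (10) and (11) with weights $\frac1{8\kappa}$ and $1-\frac1{8\kappa}$. As $\eta\ell=\frac12$,

$$\tfrac38\mathbb Ed_t^2+N_t=\mathbb E\big[2\eta\|\xi^t\|d_t-\tfrac18d_t^2\big]\le8\eta^2\,\mathbb E\|\xi^t\|^2.$$

Dividing by $2\eta$ and using Lemma 3,

$$F_{t+1}\le\Big(1-\frac1{8\kappa}\Big)F_t+\frac{2B\omega^t}{\ell\tau}\le\Big(1-\frac1{8\kappa}\Big)F_t+\frac{\omega^tF_0}{16\kappa}.$$

Induction gives $F_t\le\omega^tF_0$. $\square$

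## C Proofs for Section 4

*Proof of Proposition 1.* Let $e_1,\dots,e_s$ be the coordinate vectors of $\mathbb R^s$ or the diagonal matrix units of $\mathbb R^{s\times s}$. Put $x^*=2(e_1+\dots+e_{k^*})$ and $c=x^*+e_{k^*+1}$. Let every $f_i$ equal

$$f(x)=\frac\rho2\|x-c\|^2+\frac{\ell-\rho}2\langle e_s,x\rangle^2.$$

The assumptions hold with constants $\rho,\ell$ and any $B$. Since $x^*=\Phi_{k^*}(c)$ and $\langle e_s,x^*\rangle=0$, Lemma 1 shows that $x^*$ minimizes $f$ among points of size at most $k^*$. Also $\nabla f(x^*)=-\rho e_{k^*+1}$, so $G=\rho$.

Multiples of $c$ have size at most $k^*+1\le k$, so $\Phi_k$ leaves them unchanged. Starting from $x^0=0$, the iterates are therefore $x^t=(1-(1-\eta\rho)^t)c$. Hence $\|x^t-x^*\|\to1=G/\rho$. $\square$

*The square in Assumption 3.* Take $n=2$, $f_{1,2}(x)=160\|x-(1\pm12)e_1\|^2$, $x^*=e_1$, $x^0=2e_1$, $k^*=1$ and $k=713$. Then $\rho=\ell=320$, $G=0$ and $\|\nabla f_i-\nabla f\|=3840$. With the unsquared value $B=3840$, the hypotheses of [1] allow $\tau=1$. But then $x^1-x^*=(\frac56\pm2)e_1$, so $\mathbb E\|x^1-x^*\|=2$. This contradicts (3) for every $C$.

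## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Let $P$ be the orthogonal projection onto the nonzero coordinates, or the column space, of $y$. With $z=\sum_i\sigma_ia_i$, and $u_i=a_i$ in the vector case,

$$2\langle z,y\rangle-\|y\|^2=2\langle Pz,y\rangle-\|y\|^2\le\|Pz\|^2=\sum_i\sigma_i^2\|Pu_i\|^2\le\sum_{i\le m}\sigma_i^2.$$

The last step holds because the numbers $\|Pu_i\|^2$ lie in $[0,1]$ and sum to at most $\operatorname{tr}P\le m$. The second form follows from $\|z-\Phi_m(z)\|^2=\|z\|^2-\|\Phi_m(z)\|^2$. $\square$

### D.2 Proof of Lemma 2

Let $z$ have weights $\sigma_i$. The point $w=p+(z-p)/\delta$ has weights $\sigma_i$ for $i\le k$ and $\sigma_i/\delta$ for $i>k$, up to reordering. Suppose $j$ of its $k^*$ largest weights have index at most $k$. The squares of the other $k^*-j$ sum to at most

$$(k^*-j)\frac k{k^*}\sigma_k^2\le(k-j)\sigma_k^2,$$

which is at most the sum of the $k-j$ unused squares among $\sigma_1^2,\dots,\sigma_k^2$. Hence $\|\Phi_{k^*}(w)\|\le\|p\|$.

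Lemma 1 now gives $2\langle w,x^*\rangle-\|x^*\|^2\le\|p\|^2$, that is, $2\langle z-p,x^*\rangle\le\delta\|p-x^*\|^2$. Since $\langle z-p,p\rangle=0$, this is the claim. $\square$

### D.3 Proof of Lemma 3

Given $x^t$, the deviations $h_i=\nabla f_i(x^t)-\nabla f(x^t)$ sum to zero. So $\xi^t$ has mean zero, and it vanishes for a full batch. Also $\sum_{i\ne j}\langle h_i,h_j\rangle=-\sum_i\|h_i\|^2\le0$, so the cross terms in $\|\xi^t\|^2$ have nonpositive mean (zero mean when sampling with replacement). Hence $\mathbb E\|\xi^t\|^2\le B/s_t$, and $s_t\ge\tau/\omega^t$ unless the batch is full. $\square$
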